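# The weakest rank condition for strong stationarity in optimization problems with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local solution of a smooth optimization problem with complementarity constraints is known to be strongly stationary if two complementary pieces of the problem are calm and a partial linear independence condition holds. We determine how far the latter condition can be weakened. Among conditions on the ranks of the active constraint gradients, and with all pieces calm, the weakest one is that the two gradients of each biactive pair lie in different components of an associated matroid. It can be tested by Gaussian elimination, whereas testing the exact, sign-dependent condition is coNP-complete for affine constraints with one pair. The number of calm pieces required is the chromatic number of a graph. Every finite union of polyhedra has a reformulation with affine complementarity constraints that preserves local solutions and satisfies the new condition everywhere. For bounded affine complementarity systems we determine, for each $k\ge2$, when $k$ colors can be made to suffice. We apply the results to linear quadratic bilevel programs, for which such reformulations may need exponential size and cannot in general satisfy partial linear independence.

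**Key words.** complementarity constraints, strong stationarity, proximal normal cones, constraint qualifications, matroids, bilevel programming problems

**AMS subject classifications.** 90C33, 90C46, 05B35, 90C60

## 1. Introduction

This paper concerns rank conditions for the optimization problem with complementarity constraints

$$
\begin{array}{lll}
\text{(OPCC)}&\min& f(z)\\
&\text{s.t.}& G(z)\ge0,\quad H(z)\ge0,\quad\langle G(z),H(z)\rangle=0,\\
&& h(z)=0,\quad g(z)\ge0,
\end{array}
$$

where $z\in R^n$, the maps $G$ and $H$ take values in $R^q$, and all data are continuously differentiable. A pair $(G_i,H_i)$ is *biactive* at a point if both functions vanish there.

Ye [17] asked when the limiting normal cone in the necessary condition for (OPCC) may be replaced by the proximal normal cone. The resulting condition is now called *strong stationarity*, and we denote it by (S). Her Theorem 3.2 gives (S) at a local solution under two assumptions. First, two complementary pieces of the problem are calm. Second, every linear relation among the active gradients has zero coefficients on all biactive gradients. The second assumption, known as partial MPEC-LICQ, is a *rank condition*: it depends only on the ranks of the subfamilies of the active constraint gradients. Her example

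$$\min\ -z_1\quad\text{s.t.}\quad z_1=z_2,\quad z\ge0,\quad z_1z_2=0$$

shows that it cannot simply be dropped.

Not every relation is harmful, however. In the system

$$z\ge0,\qquad z_1z_2=z_2z_3=z_3z_1=0,$$

each biactive gradient at the origin occurs twice. Yet (S) holds for every objective minimized there, although it takes three pieces to see this. What, then, is the weakest rank condition under which Ye's theorem survives, and what takes the place of her two pieces?

We answer both questions. Regard the gradients of the active inequalities modulo those of the constraints that are locally equalities. The weakest rank condition is that *no minimal linearly dependent subfamily contains both members of a biactive pair* (Theorems 3.1 and 3.2). We call it the separation condition (SC). Under (SC), the biactive pairs are the edges of a loopless graph on the components of the gradient matroid, and one calm piece per color is enough. In Ye's case the edges form a matching. If signs are taken into account as well, the exact condition becomes coNP-complete to test, even for affine constraints with one pair (Theorem 3.4).

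The closest earlier results are the following. Strong stationarity under linear independence or a strict Mangasarian–Fromovitz condition is treated in [11, 15]. Pang and Fukushima [13] (see also Flegel and Kanzow [7]) require zero coefficients on only one prescribed member of each biactive pair, and they may disregard pairs containing an implicit equality. Benko and Gfrerer [1] allow nonzero coefficients subject to sign restrictions. In [2] they also consider more than two pieces, with a sufficient condition that forces the multipliers of the pieces to coincide. Our argument instead assembles one multiplier from parts of several different ones. Corollary 3.3 combines separation, pair by pair, with sign-dependent assumptions of the earlier kinds.

The main reason to go beyond two pieces comes from reformulation. For a bilevel program, the complementarity system is a modeling choice, and one may hope to choose a better one. Hempel, Goulart, and Lygeros [9] give complementarity models of piecewise affine dynamics for which strong stationarity characterizes local optimality. Their auxiliary variables need not be unique. In general, auxiliary variables can create new local solutions [5], so we consider only reformulations that preserve local solutions in both directions.

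Every finite union of polyhedra has such a reformulation, with affine constraint functions, that satisfies (SC) everywhere (Theorem 3.6). For bounded affine complementarity systems, the number $k\ge2$ of colors that can be attained is determined by the tangent cones (Theorem 3.8). In contrast, for some strongly convex lower level problems no reformulation of this kind satisfies Ye's condition, and those satisfying (SC) have exponential size (Corollary 3.10).

Section 2 fixes notation and collects the linear algebra. Section 3 contains the optimality conditions, the reformulation theorems, and the application to bilevel programs with a linear quadratic lower level.

## 2. Preliminaries

List the components of $g,G,H$ as $c_e$, $e\in\mathcal E$. A function that occurs several times receives several labels. The labels of $G_i$ and $H_i$ are $i'$ and $i''$. A subset of $\mathcal E$ is *admissible* if it contains no pair $\{i',i''\}$.

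Let $F$ be the feasible region, let $\bar z\in F$, and let $I_0$ be the set of biactive indices. Let $E$ consist of the labels of the active components of $g$ and the labels $i',i''$ for $i\in I_0$. Define

$$
L=\left\{d:\ \begin{array}{l}\nabla h(\bar z)d=0,\\ \nabla G_i(\bar z)d=0\ \text{ if }H_i(\bar z)>0,\\ \nabla H_i(\bar z)d=0\ \text{ if }G_i(\bar z)>0\end{array}\right\}.
$$

For $e\in E$, let $a_e$ be the restriction of $\nabla c_e(\bar z)$ to $L$, and put

$$Ad=(a_e(d))_{e\in E},\qquad W=AL\subseteq R^E,\qquad K=\{d\in L:Ad\ge0\}.$$

Thus $W^\perp$ consists of the $E$-parts of the linear relations among the active gradients. Introducing slack variables $u=G(z)$, as in the form of the problem used in [17], does not change $W$.

For $\alpha\subseteq I_0$, the *piece* $F_\alpha$ is obtained by replacing complementarity with $G_i\ge0=H_i$ if $i\in\alpha$ or $G_i(\bar z)>0$, and with $G_i=0\le H_i$ otherwise. Let $E_\alpha\subseteq E$ be the set of labels that remain inequalities. A subset of $E$ is admissible if and only if it lies in some $E_\alpha$.

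After the multipliers of the constraints defining $L$ are eliminated, the multiplier equation reads

$$\nabla f(\bar z)d=\langle\lambda,Ad\rangle\qquad\forall d\in L.\tag{2.1}$$

Condition (S), which is (3.4)–(3.6) of [17], says that (2.1) has a solution $\lambda\ge0$. The KKT condition for the piece $F_\alpha$, denoted by (KKT$_\alpha$), says that (2.1) has a solution that is nonnegative on $E_\alpha$. By the Farkas lemma, these conditions hold if and only if $\nabla f(\bar z)$ is nonnegative on $K$ and on

$$K_\alpha=\{d\in K:\operatorname{supp}Ad\subseteq E_\alpha\},$$

respectively.

**Definition 2.1.** The piece $F_\alpha$ is *calm* at $\bar z$ if there is $M$ such that $f(z)\ge f(\bar z)-M\,v_\alpha(z)$ near $\bar z$, where $v_\alpha(z)$ is the sum of the violations of the constraints defining $F_\alpha$.

Calmness implies (KKT$_\alpha$) [4], and it holds at every local solution when the constraints are affine. For affine constraints, $F$ coincides with $\bar z+\bigcup_\alpha K_\alpha$ near $\bar z$. A linear objective then has a local minimum at $\bar z$ if and only if (KKT$_\alpha$) holds for all $\alpha$.

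A nonzero vector of a subspace of $R^E$ is *elementary* if its support is minimal among the nonzero vectors of the subspace. We use the following facts from [14].

- Any vector of the subspace whose support lies in that of an elementary vector is a multiple of it. Hence there are finitely many elementary vectors up to scaling.
- The elementary vectors span the subspace.
- Every nonnegative vector of the subspace is a sum of nonnegative elementary vectors.

The supports of the elementary vectors of $W^\perp$ and of $W$ are the circuits and the cocircuits of the matroid of $(a_e)_{e\in E}$. The next proposition is the classical description of its connected components [12, Chapter 4].

**Proposition 2.2.** *Choose $B\subseteq E$ such that $(a_b)_{b\in B}$ is a basis of the span of the $a_e$. Join $e\notin B$ to $b\in B$ if $a_b$ has a nonzero coefficient in the expansion of $a_e$. For distinct $e_1,e_2\in E$, the following are equivalent:*

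(a) *$e_1$ and $e_2$ are connected by a path in this graph;*

(b) *the support of some elementary vector of $W^\perp$ contains both;*

(c) *the support of some elementary vector of $W$ contains both.*

The connected components of this graph are therefore independent of $B$. We call them the *components* of $E$. Since elementary vectors span $W^\perp$, the restriction of any $\lambda\in W^\perp$ to a component, extended by zero, again belongs to $W^\perp$. A label $e$ forms a component by itself if $a_e=0$, or if $\lambda_e=0$ for all $\lambda\in W^\perp$.

**Definition 2.3.** The *separation condition* (SC) holds at $\bar z$ if $i'$ and $i''$ lie in different components for every $i\in I_0$. In this case $\Gamma$ is the graph whose vertices are the components, with an edge between the components of $i'$ and $i''$ for each $i\in I_0$. Its chromatic number is $\chi(\Gamma)$, taken to be $1$ if $E$ is empty.

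By Proposition 2.2(a), Gaussian elimination suffices to test (SC) and to construct $\Gamma$. In our constructions the components will be located by the following observation.

**Proposition 2.4.** *Partition the variables into groups. Suppose that each constraint function vanishing at $\bar z$ depends on one group only, apart from some components of $h$ whose coefficients are zero in every linear relation among the active gradients. Then each component of $E$ belongs to a single group.*

*Proof.* The terms of a relation that belong to one group again form a relation. Hence each elementary vector of $W^\perp$ is supported in one group, and Proposition 2.2(b) applies. □

The last proposition is a piecewise version of the description of the Guignard condition through the convex hull of the tangent cone; cf. [7, 13].

**Proposition 2.5.** *For a nonempty family $\mathcal A$ of subsets of $I_0$, the following are equivalent:*

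(a) *For every value of $\nabla f(\bar z)$, the conditions* (KKT$_\alpha$)*, $\alpha\in\mathcal A$, together imply* (S).

(b) *Every nonnegative elementary vector of $W$ is supported in some $E_\alpha$, $\alpha\in\mathcal A$.*

*If they hold, then $K=\sum_{\alpha\in\mathcal A}K_\alpha$.*

*Proof.* Assume (b). For $d\in K$, write $Ad$ as a sum of nonnegative elementary vectors. Each has a preimage in some $K_\alpha$, $\alpha\in\mathcal A$, and every $K_\alpha$ contains $\ker A$. Hence $K=\sum_{\alpha\in\mathcal A}K_\alpha$, which gives (a).

Conversely, let $w$ violate (b). Put $D=\operatorname{supp}w$, choose $e_0\in D$, and define

$$\ell(v)=-v_{e_0}+N\sum_{e\notin D}v_e .$$

A nonnegative elementary vector that is not a multiple of $w$ has a positive entry outside $D$. For large $N$, therefore, $\ell$ is nonnegative on all such vectors, and hence on $AK_\alpha$ for every $\alpha\in\mathcal A$. Since $\ell(w)<0$, any linear extension of $\ell\circ A$ to $R^n$ violates (a). □

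## 3. Optimality conditions and reformulations for OPCC

The multipliers of two pieces differ by an element of $W^\perp$. They can therefore be exchanged one component at a time, which leads to the following theorem.

**Theorem 3.1.** *Let $\bar z$ be a local solution of* (OPCC) *at which* (SC) *holds. Fix a proper coloring of $\Gamma$ with colors $1,\dots,k$, and put*

$$\alpha_j=\{i\in I_0:\text{the component of } i'\text{ has color } j\}.$$

*If $F_{\alpha_1},\dots,F_{\alpha_k}$ are calm at $\bar z$, then* (S) *holds.*

*Proof.* Let $C$ be a component of color $j$. If $i'\in C$, then $i\in\alpha_j$. If $i''\in C$, then the component of $i'$ has another color, so $i\notin\alpha_j$. Thus

$$C\subseteq E_{\alpha_j}.\tag{3.1}$$

By calmness, (2.1) has a solution $\lambda^j$ that is nonnegative on $E_{\alpha_j}$. Define $\lambda$ to equal $\lambda^j$ on the components of color $j$. Then $\lambda\ge0$ by (3.1). On each component, $\lambda-\lambda^1$ is the restriction of some $\lambda^j-\lambda^1\in W^\perp$. Hence $\lambda-\lambda^1\in W^\perp$, and $\lambda$ solves (2.1). □

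**Remark 3.1.** Under Ye's condition, every biactive label is a component by itself. Each pair $\alpha$, $I_0\setminus\alpha$ then comes from a coloring with two colors, and we recover the necessary part of [17, Theorem 3.2]. If one member of each biactive pair has coefficient zero in all relations, as in [13], then (SC) holds and each edge of $\Gamma$ has an end of degree one. Again $\chi(\Gamma)\le2$.

The following example shows that $\chi(\Gamma)$ cannot be replaced by a smaller number.

**Example 3.1.** Let $\Delta$ be a simple graph without isolated vertices. Impose $0\le z_u\perp z_v\ge0$ for every edge $uv$. At the origin, the labels of each variable form one component. Thus (SC) holds and $\Gamma=\Delta$.

Take fewer than $\chi(\Delta)$ pieces. In each of them, the variables not set to zero by an equality form a stable set of $\Delta$. Some variable $z_v$ is therefore set to zero in all of them. Add the constraint $-z_v^2\ge0$, which only adds an isolated vertex to $\Gamma$, and let $f(z)=-z_v$. The origin is optimal, and the chosen pieces are calm because $f(z)\ge-|z_v|$. Condition (S) fails because the $v$th unit vector lies in $K$.

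We now show that (SC) cannot be weakened. For $\varepsilon\in\{-1,1\}^E$, let (L$_\varepsilon$) be the system obtained by linearizing all constraint functions at $\bar z$ and multiplying those with labels $e\in E$ by $\varepsilon_e$. The point $\bar z$ is feasible for (L$_\varepsilon$). The active index sets, and the ranks of all subfamilies of active gradients, are those of the original problem.

**Theorem 3.2.** *Let $\bar z$ be feasible for* (OPCC).

(a) (SC) *holds if and only if, for every $\varepsilon$, condition* (S) *holds for every linear objective with a local minimum at $\bar z$ subject to* (L$_\varepsilon$).

(b) *Any rank condition that guarantees* (S) *at local solutions with all pieces calm implies* (SC).

(c) *Fix $\alpha\subseteq I_0$. Conditions* (KKT$_\alpha$) *and* (KKT$_{I_0\setminus\alpha}$) *imply* (S) *for every* (L$_\varepsilon$) *and every linear objective if and only if each component lies in $E_\alpha$ or in $E_{I_0\setminus\alpha}$. Such an $\alpha$ exists if and only if* (SC) *holds and $\Gamma$ is bipartite.*

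*Proof.* Sign changes preserve the supports of elementary vectors, and hence the components.

(a) Sufficiency of (SC) follows from Theorem 3.1. If (SC) fails, Proposition 2.2(c) gives an elementary vector $w\in W$ whose support contains a biactive pair. Choose $\varepsilon$ with $\varepsilon_ew_e\ge0$ for all $e$. Then (L$_\varepsilon$) has a nonnegative elementary vector with inadmissible support. Proposition 2.5, applied to the family of all subsets of $I_0$, gives a linear objective that has a local minimum at $\bar z$ and violates (S).

(b) A rank condition satisfied by (OPCC) at $\bar z$ is satisfied by every (L$_\varepsilon$). These systems are affine, so their pieces are calm at local solutions. Now apply (a).

(c) If every component lies in one of the two sets, then so does the support of every elementary vector, and Proposition 2.5 applies. Otherwise some component contains labels $e_1\notin E_\alpha$ and $e_2\notin E_{I_0\setminus\alpha}$. They are distinct because the two sets cover $E$. Take an elementary vector of $W$ whose support contains both, make it nonnegative by a choice of $\varepsilon$, and apply Proposition 2.5.

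For the last assertion, (3.1) gives $\alpha$ from a coloring with two colors. Conversely, assign to each component one of the two sets containing it. Both sets are admissible, so (SC) holds and the assignment is a proper coloring. □

Conditions that use signs are not covered by Theorem 3.2(b), and they can be combined with separation. Alternatives (ii) and (iii) below are pairwise forms of ideas from [13] and [1], respectively.

**Corollary 3.3.** *Let $\bar z$ be a local solution at which all pieces are calm. Then* (S) *holds if each $i\in I_0$ satisfies at least one of the following:*

(i) *$i'$ and $i''$ lie in different components;*

(ii) *$a_{i'}$ or $a_{i''}$ vanishes on $K$;*

(iii) *$\lambda_{i'}\lambda_{i''}\ge0$ for all $\lambda\in W^\perp$.*

*Proof.* By Proposition 2.5, it suffices to exclude a nonnegative elementary vector $w\in W$ with $w_{i'}w_{i''}>0$. This is immediate under (i) or (ii). Under (iii), one of the two coordinate functionals on $W^\perp$ is a nonnegative multiple of the other. Hence $W$ contains a vector $v\ne0$ supported in $\{i',i''\}$ with $v_{i'}v_{i''}\le0$. This vector would be a multiple of $w$, which is impossible. □

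Unless P = NP, no polynomial-time test can make full use of the signs.

**Theorem 3.4.** *Given rational affine constraints with one complementarity pair and a rational feasible point $\bar z$, it is coNP-complete to decide whether* (S) *holds for every linear objective with a local minimum at $\bar z$. It is NP-hard even to distinguish systems for which this property fails from systems for which it holds under every change of signs of the components of $g$.*

*Proof.* By Proposition 2.5, the property fails exactly when some nonnegative elementary vector has inadmissible support. Its support is a certificate that can be checked by Gaussian elimination.

For hardness we reduce from SUBSET SUM, in the spirit of the degeneracy results of [3]. Given positive integers $b_1,\dots,b_m,B$, take variables $(x,u,v)\in R^{m+2}$, the point $\bar z=0$, and the constraints

$$0\le u\perp v\ge0,\qquad 0\le x_j\le u+v\quad(j=1,\dots,m),$$

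$$\sum_jb_jx_j=(B+\tfrac12)u+(B-\tfrac12)v.$$

Here $\dim L=m+1$ and $A$ is injective. Thus, for $0\ne d\in L$, the vector $Ad$ is elementary exactly when the $a_e$ vanishing at $d$ have rank $m$.

Suppose that $d=(x,u,v)$ gives an elementary vector with $uv>0$, and scale it so that $u+v=1$. Then $0<u<1$. At least $m$ of the numbers $x_j$, $1-x_j$ vanish, so $x\in\{0,1\}^m$. The integer $\sum_jb_jx_j=B-\frac12+u$ must equal $B$. Hence, if the SUBSET SUM instance has no solution, no elementary vector has $uv>0$. This remains true after any sign changes in $g$.

Conversely, let $x\in\{0,1\}^m$ be a solution and put $d=(x,\frac12,\frac12)\in K$. If $(\tilde x,\tilde u,\tilde v)\in L$ is annihilated by all $a_e$ vanishing at $d$, then $\tilde x=(\tilde u+\tilde v)x$, and the equality constraint gives $\tilde u=\tilde v$. Thus $Ad$ is a nonnegative elementary vector with inadmissible support. □

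We turn to the question of which of these conditions can be achieved by rewriting a problem.

**Definition 3.5.** A *faithful reformulation* of a set $F\subseteq R^n$ consists of the feasible region $\tilde F$ of an OPCC with affine constraint functions and a linear map $\pi$ such that $\pi:\tilde F\to F$ is onto and open in the relative topologies.

For any objective $f$, a point $w\in\tilde F$ is then a local (global) minimizer of $f\circ\pi$ if and only if $\pi w$ is a local (global) minimizer of $f$ on $F$.

Our first construction uses barycentric subdivision. Convex combination models with pairwise conflicts are familiar in mixed-integer programming; see [10].

**Theorem 3.6.** *Let $F\subseteq R^n$ be a nonempty finite union of polyhedra, described by $m$ affine functions in all. Then $F$ has a faithful reformulation in at most $3^{m+n+1}$ variables such that $\pi:\tilde F\to F$ is a homeomorphism and* (SC) *holds at every point of $\tilde F$.*

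*Proof.* Homogenize the polyhedra with a variable $t\ge0$. This gives a union $\hat F\subseteq R^{n+1}$ of cones whose section at $t=1$ is $F$. The $m$ homogenized functions and the $n+1$ coordinates divide $R^{n+1}$ into a fan of at most $3^{m+n+1}$ pointed cones, and $\hat F$ is the union of a subfan.

Choose a point $(z_\sigma,t_\sigma)$ in the relative interior of each nonzero cone $\sigma$ of this subfan. The cones spanned by these points along chains of faces form the barycentric subdivision, a simplicial fan with union $\hat F$ (see [6]). Hence $\pi(\rho)=\sum_\sigma\rho_\sigma z_\sigma$ is a homeomorphism onto $F$ from the set defined by

$$\rho\ge0,\qquad\sum_\sigma t_\sigma\rho_\sigma=1,\qquad 0\le\rho_\sigma\perp\rho_\tau\ge0\quad\text{for incomparable }\sigma,\tau.$$

Apply a linear relation among the active gradients to the feasible point $\rho$ itself. All terms vanish except that of the equality constraint, whose coefficient must therefore be zero. Proposition 2.4, with one variable in each group, gives (SC). □

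The chromatic number is subject to a geometric obstruction. Let $F$ be a finite union of polyhedra. Near $z\in F$ it coincides with $z+T_F(z)$, where $T_F(z)$ is the tangent cone. Let $\kappa(F,z)$ be the least $k\ge1$ for which there are convex cones $C_1,\dots,C_k$ containing $0$ with

$$C_j\subseteq T_F(z)\subseteq C_1+\dots+C_k\qquad(j=1,\dots,k).\tag{3.2}$$

**Proposition 3.7.** *If a faithful reformulation of $F$ satisfies* (SC) *at $w$, then its graph at $w$ satisfies $\chi(\Gamma)\ge\kappa(F,\pi w)$.*

*Proof.* Since both sets are locally conic and $\pi$ is open, we have $\pi T_{\tilde F}(w)=T_F(\pi w)$. Take a proper coloring of $\Gamma$ with $k$ colors. By (3.1) and Propositions 2.2 and 2.5,

$$K_{\alpha_j}\subseteq T_{\tilde F}(w)\subseteq K=K_{\alpha_1}+\dots+K_{\alpha_k}.$$

The cones $\pi K_{\alpha_j}$ satisfy (3.2). □

For bounded affine complementarity systems there is no other obstruction. The proof joins finitely many local models, each of which is switched off away from its center.

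**Theorem 3.8.** *Let $F$ be the nonempty bounded feasible region of an OPCC with affine constraints, and let $k\ge2$. The following are equivalent:*

(a) *$\kappa(F,z)\le k$ for all $z\in F$.*

(b) *$F$ has a faithful reformulation that satisfies* (SC) *with $\chi(\Gamma)\le k$ at every feasible point.*

*Proof.* Proposition 3.7 shows that (b) implies (a). Assume (a).

Put $\Sigma(z)=\{e\in\mathcal E:c_e(z)>0\}$, and say that $p,p'\in F$ *conflict* if $\Sigma(p)\cup\Sigma(p')$ is inadmissible. If $z$ is a convex combination, with positive weights, of points $p\in F$, then $\Sigma(z)$ is the union of their sets $\Sigma(p)$. Thus $z\in F$ if and only if no two of these points conflict. All balls below are open balls in the maximum norm.

*Step 1: local models.* For $x\in F$, form $L,A,W$ at $x$. Take the following finite set of directions $d\in L$: a basis of $\ker A$, its negatives, and one preimage of each nonnegative elementary vector with admissible support, up to scaling. Let $V_x$ consist of $x$ and the points $x+\delta d$. For small $\delta>0$ we have $V_x\subseteq F$, and $\Sigma(x)\subseteq\Sigma(p)$ for all $p\in V_x$.

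If $z\in F$ is close to $x$, then $A(z-x)$ is nonnegative with admissible support. Hence $z-x$ is a nonnegative combination of the chosen directions with coefficients $O(\|z-x\|)$. There is therefore $r_x>0$ such that

$$F\cap B(x,r_x)\subseteq\operatorname{co}V_x,\qquad\Sigma(x)\subseteq\Sigma(z)\quad\forall z\in B(x,8r_x).\tag{3.3}$$

Cover $F$ by finitely many of the balls $B(x,r_x)$. Let $V$ be the disjoint union of the corresponding sets $V_x$, and let $x(p)$ be the center to which $p\in V$ belongs.

*Step 2: the reformulation.* For $p\in V$ and $x=x(p)$, let $\phi_{pl}$, $l=1,\dots,2n$, be the affine functions

$$z\mapsto3+\theta_{pl}\pm(z_i-x_i)/r_x,\qquad i=1,\dots,n.$$

The constants $\theta_{pl}\in(0,1)$ are chosen in Step 4. With variables $w=(\rho,s,t)$ and $\pi w=\sum_p\rho_p\,p$, define $\tilde F$ by

$$s_{pl}-t_{pl}=\phi_{pl}(\pi w)\tag{3.4}$$

and

$$\sum_p\rho_p=1,\qquad0\le\rho_p\le s_{pl},\qquad0\le s_{pl}\perp t_{pl}\ge0,\qquad0\le\rho_p\perp t_{pl}\ge0,$$

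$$0\le\rho_p\perp\rho_{p'}\ge0\quad\text{whenever }p\text{ and }p'\text{ conflict}.$$

The variables $s,t$ are the positive and negative parts of $\phi(\pi w)$, so they depend continuously on $\rho$. A probability vector $\rho$ with barycenter $z$ gives a feasible point exactly when

$$z\in F,\qquad\rho_p\le\phi_{pl}(z)^+\quad\forall p,l.\tag{3.5}$$

*Step 3: faithfulness.* Let $z\in F$ lie in the ball $B(x,r_x)$ of the cover. On this ball, $\phi_{pl}>2$ for all $p\in V_x$. By (3.3), $z$ is the barycenter of a probability vector supported on $V_x$, and this vector satisfies (3.5). Hence $\pi$ is onto.

Now let $\rho$ be any feasible vector with barycenter $z$, and let $z'\in F\setminus\{z\}$ tend to $z$. Put

$$\eta=\|z'-z\|^{1/2},\qquad z''=z+(z'-z)/\eta.$$

Eventually $z''\in F\cap B(x,r_x)$, so $z''$ is the barycenter of a probability vector $\rho''$ supported on $V_x$. The vector $\rho'=(1-\eta)\rho+\eta\rho''$ has barycenter $z'$ and tends to $\rho$. Its inequalities in (3.5) are clear if $p\in V_x$ or $\rho_p=0$. For the remaining $p$ and small $\eta$,

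$$\rho'_p=(1-\eta)\rho_p\le\rho_p-O(\eta^2)\le\phi_{pl}(z')^+.$$

Thus $\pi$ is open.

*Step 4: separation.* We choose the constants generically, in the spirit of [16]. Consider a set of constraint functions whose gradients admit a linear relation with a nonzero coefficient on some equation (3.4), and fix one such relation. The corresponding combination of the functions is constant in $w$, and its value is a nonconstant affine function of $\theta$. There are finitely many such sets, so we may choose $\theta$ to make all these values nonzero. The functions in such a set then never vanish simultaneously.

Consequently, the equations (3.4) have coefficient zero in every relation among active gradients. So does the equation $\sum_p\rho_p=1$, because all remaining constraint functions are linear and the relation can be applied to $w$. Use Proposition 2.4 with one group $(\rho_p,s_{p1},\dots,s_{p,2n})$ for each $p$ and one group for each $t_{pl}$. Every complementarity pair joins different groups, so (SC) holds.

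*Step 5: coloring.* Fix $w\in\tilde F$ and put $z=\pi w$. Call $p\in V$ *live* if $t_{pl}=0$ for all $l$ and $p$ conflicts with no point of positive weight. Points of positive weight are live.

If $p$ is live, then all $\phi_{pl}(z)\ge0$, so $z\in B(x(p),4r_{x(p)})$. Among the centers of live points choose $v$ with $r_v$ largest. For live $p$ we have $\|x(p)-v\|<8r_v$, and (3.3) gives

$$\Sigma(v)\subseteq\Sigma(x(p))\subseteq\Sigma(z)\cap\Sigma(p).\tag{3.6}$$

Take cones $C_1,\dots,C_k$ satisfying (3.2) at $v$.

Let $p$ be live, and form $L,A$ for the original system at $x=x(p)$. By (3.6), the segment $[v,p]$ lies in $F$. Hence $p-v=\sum_jd_j$ with $d_j\in C_j$. For $e\notin\Sigma(x)$ we have $c_e(v)=0$, so

$$\nabla c_e\,d_j\ge0,\qquad\sum_j\nabla c_e\,d_j=c_e(p).$$

Since $p-x\in L$ and $\nabla h\,d_j=0$, it follows that $d_j\in L$, $Ad_j\ge0$, and $\sum_jAd_j=A(p-x)$. The last vector is zero or elementary, with support $\Sigma(p)\setminus\Sigma(x)$. Some $Ad_j$ therefore has this same support. Give $p$ such a color $j$, and write $d(p)=d_j$.

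Suppose that live points $p_1,p_2$ conflict, so that some $e_1\in\Sigma(p_1)$ and $e_2\in\Sigma(p_2)$ form a pair. Neither label lies in $\Sigma(z)$, since otherwise one of the two points would conflict with a point of positive weight. By (3.6), $\nabla c_{e_1}d(p_1)>0$ and $\nabla c_{e_2}d(p_2)>0$. Both functions vanish at $v$, so their derivatives are nonnegative on $T_F(v)$. Both derivatives are thus positive along $d(p_1)+d(p_2)$, and this direction is not in $T_F(v)$. Since the $C_j$ are convex cones, $p_1$ and $p_2$ have different colors.

Color the other points of $V$ arbitrarily. Give every component in the group of $p$ the color of $p$, and every component in the group of $t_{pl}$ a different color. An edge of $\Gamma$ can now be monochromatic only if it is a pair $\rho_p\perp\rho_{p'}$ in which some point, say $p$, is not live. But then $\rho_p$ is also paired with a positive variable, so it vanishes on the space $L$ formed at $w$. The corresponding end of the edge is a single label with $a_e=0$, and hence a vertex of degree one. Since $k\ge2$, it can be recolored. □

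We finish with the bilevel program considered in [17]:

$$
\begin{array}{lll}
\text{(BLQP)}&\min&f(x,y)\\
&\text{s.t.}&(x,y)\in Z,\\
&&y\in\arg\min_{y'}\{\tfrac12\langle y',Qy'\rangle+\langle y',Px+c\rangle:\ D_1x+D_2y'+b\le0\},
\end{array}
$$

where $Z$ is a polyhedron and $Q$ is symmetric positive semidefinite. We assume that the problem is feasible. Its feasible region is the projection of the solution set of an affine complementarity system, so it is a finite union of polyhedra.

**Corollary 3.9.** *The feasible region of* (BLQP) *has a homeomorphic faithful reformulation, independent of $f$, that satisfies* (SC) *everywhere. For continuously differentiable $f$, condition* (S) *for the reformulation is necessary for local optimality in* (BLQP)*. If $f$ is also pseudoconvex, it is sufficient.*

*Proof.* Existence and necessity follow from Theorems 3.6 and 3.1. Sufficiency is the argument of [17, Theorem 3.2]. For feasible $w'$ near $w$ we have $w'-w\in K$. Thus (S) gives $\nabla f(\pi w)(\pi w'-\pi w)\ge0$, and hence $f(\pi w')\ge f(\pi w)$. □

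To bound the size of such reformulations, we count the components of $g$, $G$, and $H$ as inequalities. We use the theorem of Göös, Jain, and Watson [8]: for an infinite family of graphs of bounded degree, every polyhedron that projects linearly onto the stable set polytope of the $n$-vertex member requires $2^{\Omega(n/\log n)}$ inequalities.

**Corollary 3.10.** *Consider* (BLQP) *without upper level constraints, with $Q=I$, and with lower level constraints $y\in R^q_+$.*

(a) *For every $n\ge2$ there is an instance with $q=3n$ and a feasible point $\bar z$ with the following property. Any faithful reformulation satisfying* (SC) *at a point over $\bar z$ has $\chi(\Gamma)\ge2^n$ there, and hence at least $2^n$ inequalities. In particular, no faithful reformulation satisfies either rank condition of Remark 3.1 at a point over $\bar z$.*

(b) *For infinitely many $q$ there is an instance with the following property. Any faithful reformulation in which* (S) *holds at all local minimizers of all linear objectives $f\circ\pi$ has $2^{\Omega(q/\log q)}$ inequalities.*

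*Proof.* Let $\Delta$ be a graph on $\{1,\dots,n\}$ with $m$ edges, and let $x=(x_0,\dots,x_n)$. Let $-Px$ list the $q=3n+m$ linear forms

$$-x_i,\quad x_i-x_0,\quad2x_i-x_0\quad(1\le i\le n),\qquad x_i+x_j-x_0\quad(ij\text{ an edge}),$$

and take $c=0$. The feasible region is the cone $F=\{(x,y):y=(-Px)^+\}$. Define

$$\varphi=\sum_i\big[x_i-(2x_i-x_0)^++2(-x_i)^++2(x_i-x_0)^+\big]+\sum_{ij}(x_i+x_j-x_0)^+,$$

where each positive part is read as the corresponding component of $y$. Then $\varphi$ is linear in $(x,y)$.

On $F$, the first two terms in the $i$th bracket add up to $\min\{x_i,x_0-x_i\}$. The bracket is therefore nonnegative, and it vanishes exactly when $x_0\ge0$ and $x_i\in\{0,x_0\}$. For a stable set $U$ of $\Delta$, let $z_U\in F$ be the point with $x_0=1$ and with $(x_1,\dots,x_n)$ equal to the incidence vector of $U$. Then $\varphi\ge0$ on $F$, and its zeros in $F$ are precisely the nonnegative multiples of the points $z_U$.

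(a) Let $\Delta$ have no edges, take $\bar z=0$, and let $C_1,\dots,C_k$ satisfy (3.2) for $T_F(0)=F$. If $z_U=\sum_jd_j$ with $d_j\in C_j$, then $\varphi(d_j)=0$ for all $j$. Since incidence vectors are vertices of the unit cube, every nonzero $d_j$ is a positive multiple of $z_U$. Thus each $z_U$ lies in some $C_j$. No $C_j$ contains two of these points, since their sum would be a zero of $\varphi$ in $F$ with $x_0=2$ and some $x_i=1$. Hence $\kappa(F,0)\ge2^n$. The assertions follow from Proposition 3.7 and Remark 3.1.

(b) Let $\Delta$ be one of the graphs of [8], so that $q=\Theta(n)$. Take $w\in\tilde F$ with $\pi w=0$, and form the cone $K$ at $w$. By openness, $F=\pi T_{\tilde F}(w)\subseteq\pi K$. If a linear function $f$ is nonnegative on $F$, then $w$ minimizes $f\circ\pi$, and (S) shows that $f$ is nonnegative on $\pi K$. Since $\operatorname{co}F$ is a polyhedral cone, it follows that $\pi K=\operatorname{co}F$. Therefore the polyhedron

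$$\{d\in K:\ \varphi(\pi d)=0,\ x_0(\pi d)=1\}$$

projects onto the stable set polytope of $\Delta$. It is described by equations and at most $|E|$ inequalities, so $|E|\ge2^{\Omega(q/\log q)}$. □

For the instances in Corollary 3.10, Theorem 3.6 gives reformulations of size $2^{O(q)}$. The exponent in part (a) is therefore of the right order.
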